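\documentclass[fleqn]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\oX}{\overline{X}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\sloppy

\title{The Exact Distribution of the Sample Variance from Arbitrary Bounded Random Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Royen represented the cumulative distribution function (cdf) of the sample variance by an integral over a Fourier series, assuming a sufficiently regular parent density. The representation is shown here to hold for every bounded parent distribution. For parent densities in $\cL^p$ we determine exactly the sample sizes which guarantee a square integrable density, and those which guarantee absolute convergence of the differentiated representation. The first of these problems was left open by Royen. If the parent cdf is only H\"older continuous of order $\alpha$, the critical order for the two properties is $1/2$, from the sample sizes 4 and 6 on respectively. For every $\alpha$ and all sample sizes $n\ge14$ the error after $K$ terms of the series is $O(K^{-\beta+\eps})$ with $\beta=\min(2\alpha,\alpha+1/2)$, and this $\beta$ is best possible.
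\end{abstract}

\section*{\large 1. \ Introduction}

Outside the normal family the law of the sample variance rarely has a closed form. Samples of size three and four were recently studied by Osan, Chu and Yu (2026) and Osan (2026). For general sample sizes Royen (2008) found an integral representation, extending his formula for the uniform distribution (Royen, 2007). His proof needs an integrable derivative of the parent density, apart from power singularities at the end points. To our knowledge this assumption has not been relaxed since. The present paper determines how much regularity each assertion of his theorem requires.

Let $X,X_1,\ldots,X_n$, $n\ge2$, be bounded i.i.d.\ random variables with law $\mu$ and cdf $F$. After an affine transformation their values lie in $(0,1)$. Then
\[
Q=\sum_{j=1}^n(X_j-\oX)^2\ \le\ q:=\lfloor n^2/4\rfloor/n .
\]
The cdf of $Q$ is denoted by $F_Q$, its characteristic function by $\widehat f_Q$, and its density, if there is one, by $f_Q$. Put
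\[
t_k=k\pi/q,\quad w_k=e^{-i\pi/4}\sqrt{t_k},\quad c_k=c_k(x)=(1-\cos(t_kx))/k,\quad \kappa=2\pi^{-3/2}\sqrt n,
\]
\[
\psi(t,z)=\cE\exp\big(-(z+\sqrt{-it}\,X)^2\big),\qquad \psi^*(t,u)=\cE\exp\big(it(X+u)^2\big),
\]
and consider the Fourier series
\begin{align*}
A_x(u)&=\sum_{k\ge1}c_k\,\Im\big(w_k\,\psi^*(t_k,-u)^n\big),\\
B_x(y)&=\sum_{k\ge1}c_k\,\Im\big(\psi(t_k,y)^n+\psi(t_k,-y-w_k)^n\big).
\end{align*}
For a density $f\in C[0,1]$ with $f'\in\cL^1$, theorem 1 of Royen (2008) states that
\begin{equation}\label{rep}
F_Q(x)=\kappa\int_0^1A_x(u)\,du+\kappa\int_0^\infty B_x(y)\,dy
\end{equation}
and $F_Q(x)=\kappa\int_\bR A_x(u)\,du$. It also states that $f_Q\in\cL^2$ for $n\ge3$, and that \eqref{rep} may be differentiated under the integrals for $n\ge4$.

We give names to the last two properties. Let $\gamma_k$ be the path which comes horizontally from the left to $-w_k$, goes straight to $0$ and continues along the positive axis.
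\begin{itemize}
\item[(S)] $Q$ has a square integrable density.
\item[(D)] $\sum_kM_k<\infty$, where $M_k=\int_{\gamma_k}|\psi(t_k,z)|^n\,|dz|$.
\end{itemize}
Condition (D) is the majorant by which Royen justifies the differentiation. Since $|c_k'(x)|\le\pi/q$, it makes the termwise derivative of \eqref{rep} absolutely convergent, uniformly in $x$.

In section 2 both representations of $F_Q$ are proved without any assumption on $\mu$. Section 3 gives necessary and sufficient conditions on $n$ and $p$ for (S) and (D) to hold for all $f\in\cL^p$. For (S) this is the problem with which Royen's paper ends. Section 4 treats parents with a H\"older continuous cdf, which may be singular. It contains the critical H\"older orders and the optimal rate of convergence of the series. For orders below $1/2$ this rate comes from a sharp bound for the concentration function of $Q$, which is derived in section 5 from a point--line incidence inequality for measures.

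Sections 2 and 3 use classical analysis only. Sections 4 and 5 depend on two recent preprints, whose results are stated where they are needed. The first is the moment estimate of Zhao and Zhao (2026) for measures on a parabola, which answers a question of Orponen, Puliatti and Py\"or\"al\"a (2024). The second is the two--ends inequality of Wang and Wu (2025), which builds on the Furstenberg set theorem of Ren and Wang (2023). The closest work on quadratic forms in singular variables known to us concerns three variables. Koh, Pham and Shen (2024) proved that a non--degenerate quadratic polynomial maps $E^3$ onto a set of positive measure if $\dim E>2/3$. Liao, Pham and Shen (2026) obtained a small power saving for the smoothed $\cL^2$--norm of the image measure.

The symbol $\cE$ denotes expectation and $\eps$ an arbitrarily small positive number. We write $a\lesssim b$ for $a\le Cb$, where $C$ may depend on $n$, $\mu$, $\eps$ and the other fixed parameters.

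\section*{\large 2. \ The distribution of $Q$ for an arbitrary bounded parent}

\begin{theorem}\label{t1}
Let $\mu$ be any distribution on $(0,1)$, $n\ge2$ and $0<x<q$. The series $A_x(u)$ converges for almost all $u\in\bR$ and its sum is locally integrable. The series $B_x(y)$ converges for all $y>0$ and its sum is $O(e^{-ny^2})$. Moreover
\[
P\{Q<x\}=\kappa\int_0^1A_x(u)\,du+\kappa\int_0^\infty B_x(y)\,dy=\kappa\lim_{v\to\infty}\int_{-v}^vA_x(u)\,du .
\]
\end{theorem}

\paragraph{\sc Remarks:} If $F$ is continuous, then $Q$, a quadratic polynomial in $X_1$, has no atoms, and the left side is $F_Q(x)$. In general $\psi^*(t,u)$ does not decay in $t$, so the series cannot be majorized term by term. We sum them for each fixed sample instead.

\medskip
The function $\psi^*(t,-u)^n$ is the characteristic function of
\[
S_u=\sum_{j=1}^n(X_j-u)^2=Q+n(\oX-u)^2 .
\]

\begin{lemma}\label{l1}
For each $\lambda\in\bR$ we have $\cE|S_u-\lambda|^{-1/2}<\infty$ for almost all $u$.
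\end{lemma}

\paragraph{\sc Proof:} The integral of $|c+nr^2|^{-1/2}$ over $\{r:|c+nr^2|\le r^2\}$ is zero for $c\ge0$. By scaling it has the same finite value for all $c<0$. Thus the contribution of the event $|S_u-\lambda|\le(\oX-u)^2$ is integrable in $u$. On the complementary event $|S_u-\lambda|^{-1/2}\le2+\sum_{j\ge1}2^{j+1}1_{E_j(u)}$, where
\[
E_j(u)=\{|\oX-u|\le2^{-j},\ |Q-\lambda|\le(n+1)4^{-j}\}.
\]
It remains to show that $\sum_j2^jP(E_j(u))<\infty$ almost everywhere.

Call a dyadic interval of length $2^{-j}$ heavy if its mass exceeds $j^{-2}$. There are at most $j^2$ of them. Let $\Omega_j$ be the event that all $X_i$ fall into heavy intervals. Then $E_j(u)\cap\Omega_j$ is empty unless $u$ lies in a set of measure at most $3j^{2n}2^{-j}$. By the Borel--Cantelli lemma almost every $u$ lies in only finitely many of these sets.

Given the other variables, the condition on $Q$ in $E_j(u)$ confines $X_i$ to two intervals of length $O(2^{-j})$. Hence the probability that this condition holds and $X_i$ is not in a heavy interval is $O(j^{-2})$. It follows that $\int2^jP(E_j(u)\setminus\Omega_j)\,du=O(j^{-2})$, which is summable. \hfill$\Box$

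\paragraph{\sc Proof of theorem \ref{t1}:} Let $\Lambda=\{0,x,-x\}+2q\bZ$ and
\[
g_K(s)=\frac2\pi\sum_{k\le K}c_k\sin(t_ks),\qquad a_K(s)=\sum_{k\le K}c_k\sqrt{t_k}\,\sin(t_ks-\pi/4).
\]
The $g_K$ are the Fourier sums of the odd $2q$--periodic step function $g$ which is $1$ on $(0,x)$ and $0$ on $(x,q]$. They converge boundedly at every point.

For $0<|\theta|\le\pi$ the series $\sum k^{-1/2}e^{ik\theta}$ converges locally uniformly, its partial sums are $O(|\theta|^{-1/2})$, and its sum is $\sqrt\pi\,(-i\theta)^{-1/2}+O(1)$ (Zygmund, 1959, chapters II and V). For $\theta>0$ the number $e^{-i\pi/4}(-i\theta)^{-1/2}$ is real. Therefore $\sum k^{-1/2}\sin(k\theta-\pi/4)$ is unbounded only to the left of $0$. Now $a_K$ is a linear combination of partial sums of this series at $\theta=\pi s/q$ and $\theta=\pi(s\pm x)/q$. So $a_K$ converges outside $\Lambda$ to a continuous function $a$, and
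\begin{equation}\label{ker}
|a_K(s)|\lesssim\mathrm{dist}(s,\Lambda)^{-1/2},\qquad |a(s)|\lesssim(\lambda(s)-s)^{-1/2},
\end{equation}
where $\lambda(s)$ is the smallest element of $\Lambda$ greater than $s$.

Let $b_1,b_2>0$. We integrate $e^{-nz^2}$ horizontally from the left to $-b_1w_k$, then straight to $b_2w_k$, and then horizontally to the right. Cauchy's theorem gives
\begin{equation}\label{gauss}
\sqrt{\pi/n}\;e^{it_ks}=w_k\int_{-b_1}^{b_2}e^{it_k(s+nr^2)}dr+\sum_{j=1}^2\int_0^\infty e^{it_ks-n(y+b_jw_k)^2}dy .
\end{equation}
If $T$ is a positive stable variable with $\cE e^{-zT}=e^{-\sqrt z}$, $\Re z\ge0$, then
\begin{equation}\label{levy}
e^{it_ks-n(y+bw_k)^2}=e^{-ny^2}\,\cE\exp\big(it_k(s+nb^2+(2nby)^2T)\big).
\end{equation}
Multiply \eqref{gauss} by $\kappa c_k$, take imaginary parts and sum over $k$. For $s\notin\Lambda$ the function $\mathrm{dist}(s+nr^2,\Lambda)^{-1/2}$ is locally integrable in $r$. Dominated convergence yields
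\begin{equation}\label{det}
g(s+)=\kappa\int_{-b_1}^{b_2}a(s+nr^2)\,dr+H(s,b_1)+H(s,b_2),
\end{equation}
where
\[
H(s,b)=\sqrt{n/\pi}\int_0^\infty e^{-ny^2}\,\cE g\big(s+nb^2+(2nby)^2T\big)\,dy .
\]
The function $H$ is bounded, and it is continuous in $s$ because $T$ has a density. The last expectation is $O(\sum_ke^{-nby\sqrt{2t_k}})$, so $H(s,b)\to0$ as $b\to\infty$. If $s$ decreases to a point of $\Lambda$, the functions $r\mapsto a(s+nr^2)$ converge almost everywhere, and they stay bounded in $\cL^{3/2}(-b_1,b_2)$ by the second estimate in \eqref{ker}. Hence \eqref{det} holds for all real $s$.

Now insert $s=Q$, $b_1=1-\oX$, $b_2=\oX$, $r=\oX-u$ and take expectations. The left side becomes $P\{Q<x\}$. We have
\begin{equation}\label{pow}
\psi(t_k,z)^n=\cE\exp\big(it_kQ-n(z+w_k\oX)^2\big).
\end{equation}
By \eqref{levy}, \eqref{pow} and the bounded convergence of $g_K$, the series $B_x(y)$ converges to a sum which is $O(e^{-ny^2})$, and the two $H$--terms contribute $\kappa\int_0^\infty B_x(y)\,dy$.

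The partial sums of $A_x(u)$ are $\cE a_K(S_u)$. By lemma \ref{l1} and the first estimate in \eqref{ker} they tend to $\cE a(S_u)$ for almost all $u$. For every $c>0$ the integral of $(c-nr^2)^{-1/2}$ over $\{nr^2<c\}$ equals $\pi/\sqrt n$. The second estimate in \eqref{ker} therefore bounds $\int_{-v}^v|a(S_u)|\,du$ by a constant which does not depend on the sample. Fubini's theorem gives the local integrability of $A_x$ and the first formula. The second follows in the same way with $b_1=v-\oX$, $b_2=v+\oX$ and $v\to\infty$. \hfill$\Box$

\section*{\large 3. \ The density of $Q$ for parent densities in $\cL^p$}

\begin{theorem}\label{t2}
Let $1\le p\le\infty$.
\begin{itemize}
\item[(a)] Property {\rm(S)} holds for all parent densities $f\in\cL^p(0,1)$ if and only if $n\ge3$ and $n(1-1/p)\ge1$. In this case
\begin{equation}\label{l2b}
\|f_Q\|_2^2\le\pi\sqrt{n/(n-2)}\ \|f\|_{n/(n-1)}^{2n}.
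\end{equation}
\item[(b)] Property {\rm(D)} holds for all parent densities $f\in\cL^p(0,1)$ if and only if $n\ge4$ and $n(1-1/p)\ge2$.
\end{itemize}
\end{theorem}

\paragraph{\sc Remarks:} For $f\in\cL^2$ Plancherel's formula gives $\int|\psi^*(t,u)|^2du=\pi\|f\|_2^2/t$, so $A_x$ is integrable on $\bR$. Thus every assertion of Royen's theorem 1 holds for all $f\in\cL^2$, with unchanged sample sizes. A density with end point singularities of order at most $x^{\lambda-1}$ belongs to $\cL^p$ whenever $1-1/p<\lambda$. Hence his theorem 4 is also contained in theorems \ref{t1} and \ref{t2}.

\medskip
From \eqref{gauss} and \eqref{pow} we get $\widehat f_Q(t_k)=\sqrt{n/\pi}\int_{\gamma_k}\psi(t_k,z)^ndz$ for every parent, so $|\widehat f_Q(t_k)|\lesssim M_k$. These numbers are the Fourier coefficients of the law of $Q$ on the circle $\bR/2q\bZ$. Consequently $\sum M_k^2<\infty$ implies (S). Likewise (D) implies that the density is continuous on the circle. As it vanishes on $(-q,0)$, it then satisfies $f_Q(0)=0$.

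The next lemma moves the problem from $\gamma_k$ to the real line. For $m\ge2$ let
\[
\phi(\xi,t)=\int e^{i\xi x+itx^2}d\mu(x),\qquad N_m(t)=\int_\bR\frac{|\phi(\xi,t)|^m}{(1+|\xi|/t)^m}\,d\xi .
\]

\begin{lemma}\label{l2}
For every parent $M_k\lesssim t_k^{-1/2}N_n(t_k)$, and for real $\xi$
\begin{equation}\label{samp}
|\phi(\xi,t_k)|^m\lesssim\int_\bR|\phi(\xi,t)|^m(1+|t-t_k|)^{-2}dt .
\end{equation}
\end{lemma}

\paragraph{\sc Proof:} Write $t=t_k$. The middle part of $\gamma_k$ contributes $\frac12t^{-1/2}\int_{-2t}^0|\phi(\xi,t)|^nd\xi$. On the positive axis $\psi(t,y)=e^{-y^2}\phi(se^{i\pi/4},t)$ with $s=2y\sqrt t$. The function $h(\xi)=\phi(\xi,t)/(1-i\xi/t)$ is bounded and holomorphic in the closed upper half--plane, and $|\psi(t,y)|\lesssim|h(se^{i\pi/4})|$. Poisson's formula gives
\[
|h(se^{i\pi/4})|\lesssim\int_0^\infty\frac{|h(\xi)|+|h(-\xi)|}{s+\xi}\,d\xi .
\]
By Hilbert's inequality the kernel $1/(s+\xi)$ is bounded on $\cL^n(0,\infty)$. Hence $\int_0^\infty|\psi(t,y)|^ndy\lesssim t^{-1/2}N_n(t)$. The remaining ray is treated by passing to $1-X$, which replaces $|\phi(\xi,t)|$ by $|\phi(-\xi-2t,t)|$.

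As a function of its second argument $\phi$ has its spectrum in $[0,1]$. It is therefore reproduced by convolution with a fixed Schwartz function, and \eqref{samp} follows from H\"older's inequality. \hfill$\Box$

\paragraph{\sc Proof of theorem \ref{t2}:} For \eqref{l2b} we use a symmetrization similar to that for multilinear spherical means in Oberlin (1988). Write $f=\|f\|_{n/(n-1)}\,\rho^{(n-1)/n}$ with a probability density $\rho$. For $h\ge0$ the Cauchy--Schwarz inequality gives
\[
(\cE h(Q))^2\le\|f\|_{n/(n-1)}^{2n}\int h(Q(x))^2\prod_{j=1}^n\rho(x_j)^{(n-2)/n}\,dx .
\]
The product is the geometric mean of the $\binom n2$ functions $\prod_{l\ne i,j}\rho(x_l)$, and so it is at most their arithmetic mean. In the variables $(x_i,x_j)$ the quadratic part of $Q$ is positive definite with determinant $1-2/n$. Polar coordinates give
\[
\int_{\bR^2}h(Q)^2dx_i\,dx_j\le\pi\sqrt{n/(n-2)}\,\|h\|_2^2 .
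\]
Now \eqref{l2b} follows by duality. This proves the sufficiency in (a).

For (b) we need a weighted Strichartz inequality, obtained by the usual $TT^*$ argument (Ginibre and Velo, 1985). Put $U_tf(\xi)=\int e^{i\xi x+itx^2}f(x)\,dx$. The operator $U_tU_s^*$ has norm $2\pi$ on $\cL^2$, and it is a convolution with a kernel of modulus $\sqrt{\pi/|t-s|}$. By interpolation its norm from $\cL^{4/3}$ to $\cL^4$ is $O(|t-s|^{-1/4})$. The kernel $|t|^{-1/8}|t-s|^{-1/4}|s|^{-1/8}$ maps $\cL^{4/3}(\bR)$ boundedly into $\cL^4(\bR)$ (Stein and Weiss, 1958). Hence $f\mapsto U_tf(\xi)$ is bounded from $\cL^2$ to $\cL^4(|t|^{-1/2}d\xi\,dt)$. It is also bounded from $\cL^1$ to $\cL^\infty$. For $n\ge4$, lemma \ref{l2} and the Riesz--Thorin theorem now give
\[
\sum_kM_k\lesssim\iint|\phi(\xi,t)|^n|t|^{-1/2}d\xi\,dt\lesssim\|f\|_{n/(n-2)}^n .
\]

For the necessity, note that (S) implies $F_Q(x)=o(x^{1/2})$ and (D) implies $F_Q(x)=o(x)$ as $x\to0$. We have $Q\le x$ if the whole sample lies in an interval of length $\sqrt{x/n}$. The uniform distribution therefore has $F_Q(x)\gtrsim x^{(n-1)/2}$, which excludes $n=2$ in (a) and $n\le3$ in (b). The density $\lambda x^{\lambda-1}$ has $F_Q(x)\gtrsim x^{n\lambda/2}$ and lies in $\cL^p$ for $\lambda>1-1/p$. The choices $\lambda=1/n$ and $\lambda=2/n$ exclude the remaining cases. \hfill$\Box$

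\section*{\large 4. \ The distribution of $Q$ for a H\"older continuous parent cdf}

From now on $F\in C^\alpha$ with $0<\alpha\le1$, that is, $\mu(I)\lesssim|I|^\alpha$ for all intervals $I$.

\begin{theorem}\label{t3}
\begin{itemize}
\item[(a)] Property {\rm(S)} holds if $n\ge4$ and $\alpha>1/2$, and also if $n=3$ and $\alpha>2/3$.
\item[(b)] Property {\rm(D)} holds if $\alpha>\max(1/2,3/n)$.
\item[(c)] For each $\alpha<1/2$ there is an $F\in C^\alpha$ for which the law of $Q$ is singular for every $n$. If $\alpha\le3/n$, there is an $F\in C^\alpha$ for which {\rm(D)} fails.
\end{itemize}
\end{theorem}

If both series in \eqref{rep} are cut off after $K$ terms, the result is
\[
F_{Q,K}(x)=\frac2\pi\sum_{k\le K}c_k(x)\,\Im\widehat f_Q(t_k).
\]

\begin{theorem}\label{t4}
Let $\beta=\min(2\alpha,\alpha+1/2)$. Suppose that $\alpha\ge1/2$ and $n\ge2+2/\alpha$, or that $\alpha<1/2$ and $n\ge14$. Then
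\[
\sup_{0\le x\le q}|F_Q(x)-F_{Q,K}(x)|=O(K^{-\beta+\eps}).
\]
For all $\alpha\in(0,1]$, $n\ge2$ and $\gamma>\beta$ there is an $F\in C^\alpha$ for which this error is not $O(K^{-\gamma})$.
\end{theorem}

\paragraph{\sc Remarks:} For example, the sample variance from the Cantor distribution ($\alpha=\ln2/\ln3$) has a square integrable density for $n\ge4$ and a continuous one for $n\ge5$.

By Bernstein's theorem (Zygmund, 1959, chapter III) an error $O(K^{-\gamma})$ with non--integer $\gamma$ implies $F_Q\in C^\gamma[0,q]$. The examples below violate this smoothness for $\gamma>\beta$. So $\beta$ is also the critical order of smoothness of $F_Q$, and it does not grow with $n$.

The case $n=3$ in (a) has the same threshold as the theorem of Koh, Pham and Shen (2024) and is included for completeness. We do not know whether $2/3$ is optimal there. Nor do we decide the borderline $\alpha=1/2$ for (S), or for (D) with $n\ge7$. The sample size 14 is not claimed to be minimal.

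\medskip
We use theorem 1.2 of Zhao and Zhao (2026) for the parabola. \emph{Let $\mu$ be a finite measure on $[0,1]$ with $\mu(I)\le c|I|^\alpha$ for all intervals, and let $m\ge2$. For every disc $B\subset\bR^2$ of radius $R\ge2$ and every partition of $[0,1]$ into intervals $I$ of length comparable to $1/R$,}
\begin{equation}\label{zz}
\int_B|\phi|^m\le C_{m,\eps}\,c^{m-2}R^{\,2-\min((m-2)\alpha/2,\,2\alpha,\,1)+\eps}\sum_I\mu(I)^2 .
\end{equation}

\paragraph{\sc Proof of theorem \ref{t3}:} Put $\tau_m=\min(m\alpha/2,3\alpha,1+\alpha)$. The right side of \eqref{zz} is $O(R^{2-\tau_m+\eps})$. Using \eqref{samp} and covering the plane by discs of radius $R$, we get
\[
\sum_{R\le t_k<2R}N_m(t_k)\lesssim\iint\frac{|\phi(\xi,t)|^m\,d\xi\,dt}{(1+|\xi|/R)^2(1+|t|/R)^2}\lesssim R^{2-\tau_m+\eps}.
\]
Furthermore $N_n^2\le N_2N_{2n-2}$ and
\[
N_2(t)\le\int\frac{|\phi(\xi,t)|^2}{1+\xi^2/t^2}\,d\xi\le\pi t\,\cE e^{-t|X_1-X_2|}\lesssim t^{1-\alpha}.
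\]
Lemma \ref{l2} therefore gives
\begin{equation}\label{blocks}
\sum_{R\le t_k<2R}M_k^2\lesssim R^{2-\alpha-\tau_{2n-2}+\eps},\qquad\sum_{R\le t_k<2R}M_k\lesssim R^{3/2-\tau_n+\eps}.
\end{equation}
For small $\eps$ the first exponent is negative under the assumptions of (a), and the second under those of (b). Summation over dyadic $R$ proves both parts.

For the first claim in (c) we use Falconer's lattice set. Let $\alpha<s<1/2$ and let the integers $L_j$ increase sufficiently fast. The set of all $x\in[0,1]$ with $\mathrm{dist}(x,L_j^{-1}\bZ)\le L_j^{-1/s}$ for every $j$ has Hausdorff dimension $s$ (Falconer, 1990, example 4.7). By Frostman's lemma it carries a distribution with $F\in C^\alpha$. For this parent $Q$ is within $O(L_j^{-1/s})$ of a multiple of $1/(nL_j^2)$. Thus, for each $j$,
\begin{equation}\label{latt}
Q\ \mbox{lies in a fixed union of }O(L_j^2)\mbox{ intervals of length }O(L_j^{-1/s}).
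\end{equation}
Their total length tends to zero, so the law of $Q$ is singular.

For the second claim the uniform distribution serves if $n\le3$. For $n\ge4$ take the symmetric Cantor distribution of dimension $3/n$. It has $F\in C^{3/n}$ and $P\{|X_1-X_2|\le r\}\gtrsim r^{3/n}$ for $r\le1$. Let $I_k=\int_0^1|\psi^*(t_k,-u)|^2du$. The Fej\'er kernel of order $K$ is non--negative, and it is $\gtrsim K$ on $[-1/K,1/K]$. Evaluating it at $\frac\pi q((X_1-u)^2-(X_2-u)^2)$ and averaging, we find
\[
1+2\sum_{k\le K}I_k\gtrsim K^{1-3/n}.
\]
On the other hand $I_k\le(t_k^{-1/2}M_k)^{2/n}$, and H\"older's inequality gives
\[
\sum_{k_0<k\le K}I_k\lesssim\Big(\sum_{k>k_0}M_k\Big)^{2/n}K^{1-3/n}.
\]
Under (D) this is a contradiction for large $k_0$ and $K\to\infty$. \hfill$\Box$

\paragraph{\sc Proof of theorem \ref{t4}:} If $\alpha\ge1/2$ and $n\ge2+2/\alpha$, then $\tau_n=1+\alpha$. By \eqref{blocks} the error is $O(\sum_{k>K}M_k/k)=O(K^{-\alpha-1/2+\eps})$.

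If $\alpha<1/2$ and $n\ge14$, theorem \ref{t5} below shows that $F_Q\in C^{2\alpha-\eps}$. The partial sums $s_K$ of its cosine series then have error $O(K^{-2\alpha+\eps}\ln K)$ (Zygmund, 1959, chapter II). Since $F_{Q,K}(x)=s_K(x)-s_K(0)$ and $F_Q(0)=0$, the upper bound follows.

We turn to the optimality. For $\alpha<1/2$ we may assume $\gamma<1$. Choose $2\alpha<2s<\gamma$ in \eqref{latt}. One of the intervals has probability $\gtrsim L_j^{-2}$, so $F_Q\notin C^\gamma$, and Bernstein's theorem applies.

For $\alpha\ge1/2$ we may assume $1<\gamma<2$. Suppose that $f_Q\in C^{\gamma-1}[0,q]$ for all $F\in C^\alpha$. It suffices to deduce $\gamma\le\alpha+1/2$. Consider the Banach space of complex measures on $[0,1]$ with the norm $\|\mu\|_\alpha=\sup_I|\mu|(I)/|I|^\alpha$. It is spanned by its probability measures. The image of $\mu_1\otimes\cdots\otimes\mu_n$ under $Q$ is symmetric and multilinear in the $\mu_j$. By polarization it has a density in $C^{\gamma-1}[0,q]$. By the closed graph theorem and uniform boundedness the norm of this density is $O(\prod\|\mu_j\|_\alpha)$.

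Multiplication of $\mu_j$ by $e^{i\xi x}$ does not change its norm. The bound thus persists, uniformly in $R$, if the product measure is multiplied by
\[
\omega=\max\big(0,\,1-\sqrt R\,|\overline x-1/2|\big),
\]
because $\omega$ is a probability mixture of the functions $e^{i\xi(\overline x-1/2)}$.

Let $R$ be large, $L=R^\alpha/(4n)$ and $E=\{x\in[0,1]:|x-1/2|\ge1/10\}$. Give $\mu_j$ the density $R/L$ on
\[
\{x\in E:(x-1/2)^2\in b_j+[0,1/R]+L^{-1}\bZ\}.
\]
Then $\mu_j(I)\lesssim\min(R|I|/L,\,|I|+1/L)\lesssim|I|^\alpha$. The average of $\mu_j$ over $b_j\in[0,1/L)$ is Lebesgue measure on $E$, and $E^n$ has an interior point with $\overline x=1/2$. Hence the $b_j$ can be chosen so that $\omega\,\mu_1\otimes\cdots\otimes\mu_n$ has mass $\gtrsim R^{-1/2}$. On the support of this measure
\[
Q=\sum_j(x_j-1/2)^2-n(\overline x-1/2)^2\in\sum_jb_j+L^{-1}\bZ+[-n/R,n/R].
\]
The density of its image vanishes in the gaps between these intervals, and is therefore $O(R^{1-\gamma})$ everywhere. The mass is thus $O(LR^{-\gamma})=O(R^{\alpha-\gamma})$, which forces $\gamma\le\alpha+1/2$. \hfill$\Box$

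\section*{\large 5. \ The concentration of $Q$ for H\"older orders up to $1/2$}

\begin{theorem}\label{t5}
If $F\in C^\alpha$, $0<\alpha\le1/2$, and $n\ge14$, then
\[
\sup_cP\{|Q-c|\le\delta\}\lesssim\delta^{2\alpha-\eps},\qquad0<\delta\le1 .
\]
\end{theorem}

\paragraph{\sc Remarks:} The exponent $2\alpha$ is optimal by \eqref{latt}. The estimate \eqref{blocks} yields only $3\alpha-1/2$. To do better we split the sample into two parts, and regard one part as a random point and the other as a random line.

\medskip
Let $\delta\le1$ be a power of $2$. For $z=(x,y)$ and $z'=(x',y')$ in the strip $[0,1)\times\bR$ put
\[
G_\delta=\{(z,z'):|y+y'-xx'|\le\delta\}.
\]
Below $\nu$ and $\nu'$ are finite measures on the strip, with total masses $\|\nu\|$ and $\|\nu'\|$. For a Borel set $G$ of pairs, $G_z$ and $G^{z'}$ are its sections and $|G|=(\nu\otimes\nu')(G)$. An interval $J\subset[0,1)$ is identified with $J\times\bR$.

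\paragraph{\sc Definition:} The measure $\nu$ is \emph{$\delta$--admissible} if
\[
\nu\{x\in J,\ |y-\theta x-c|\le w\}\le|J|^{2\alpha}w^\alpha
\]
for all dyadic intervals $J\subset[0,1)$, all $\delta\le w\le|J|$, $\theta\in[0,1]$ and $c\in\bR$.

\medskip
We need theorem 3.1 of Wang and Wu (2025) with their parameter $t=3\alpha$. Since $\min(t,2-t)\ge\alpha$, it contains the following statement.

\emph{Let $0<\eta<1$. Let a $\delta$--separated family of $N$ lines have $O((\rho/\delta)^{3\alpha})$ members in each ball of radius $\rho\ge\delta$ in the space of lines. Let each line $\ell$ carry a union $Y(\ell)$ of discs of radius $\delta$, centred on $\ell$ within a fixed bounded region. Suppose that $Y(\ell)$ has area at least $m\delta^2$, that its area in any disc of radius $\rho\ge\delta$ is at most $\Gamma(\rho/\delta)^\alpha\delta^2$, and that no disc of radius $\delta^\eta$ contains more than the fraction $\delta^{\eta^2/2}$ of its area. Then}
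\begin{equation}\label{ww}
\mathrm{area}\Big(\bigcup_\ell Y(\ell)\Big)\gtrsim\delta^{2+\eta+3\alpha/2}\,\Gamma^{-1/2}m^{3/2}N .
\end{equation}

The idea of combining this inequality with a non--concentration condition on rectangles is taken from Demeter and O'Regan (2025); see also O'Regan, Wu and Yi (2026). The condition of Demeter and O'Regan has equal exponents for the two sides of a rectangle, and their incidence theorem also restricts the lines through each point. Lemma \ref{l3} is a variant for admissible measures. Lemma \ref{l4} removes the restriction on the lines through a point when both measures are admissible.

\begin{lemma}\label{l3}
Let $\nu$ be $\delta$--admissible and $G\subset G_\delta$. Suppose that $\nu'(G_z\cap J)\le|J|^\alpha$ for all $z$ and all dyadic $J$ with $|J|\ge\delta$. Then
\[
\int\nu(G^{z'})^2d\nu'(z')\le C_{\alpha,\eps}\,\delta^{2\alpha-\eps}\|\nu\| .
\]
\end{lemma}

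\paragraph{\sc Proof:} Let $D(\delta)$ be the least constant for which the integral is always at most $D(\delta)\delta^{2\alpha}\|\nu\|$. Since $\nu(G^{z'})\le\delta^\alpha$ and $|G|\le\|\nu\|$, we have $D(\delta)\le\delta^{-\alpha}$. Fix a small $\eta>0$, let $\delta$ be small, and write $L=\ln(1/\delta)$.

Each $G^{z'}$ meets at most four unit squares of the strip. At the cost of a constant factor we may therefore assume that $\nu$ lives on one of them, and after a translation on $[0,1)^2$. The $z'$ with $\nu(G^{z'})\le\delta$ contribute at most $\delta\|\nu\|\le\delta^{2\alpha}\|\nu\|$. Splitting the rest of $\nu'$ into $O(L)$ parts, we may assume that $A\le\nu(G^{z'})<2A$ holds $\nu'$--almost everywhere, with some $A\le\delta^\alpha$. It remains to bound
\[
A|G|\le|G|^2/\|\nu'\| .
\]
Let $r$ be dyadic with $\delta^\eta\le r<2\delta^\eta$. Call a dyadic interval $J$ of length $r$ heavy for $z$ if $\nu'(G_z\cap J)>\delta^{\eta^2}\nu'(G_z)$. Let $H$ consist of the pairs in $G$ for which $x'$ lies in an interval heavy for $z$.

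\emph{Case 1: $|H|\ge|G|/2$.} By the Cauchy--Schwarz inequality $A|G|\le4\int\nu(H^{z'})^2d\nu'$. Let $\nu_J$ be the restriction of $\nu$ to those $z$ for which $J=[\theta,\theta+r)$ is heavy. Then $\sum_J\|\nu_J\|\le\delta^{-\eta^2}\|\nu\|$. The substitution
\begin{equation}\label{resc}
(x,y)\mapsto\big(x,(y-\theta x)/r\big),\qquad(x',y')\mapsto\big((x'-\theta)/r,\,y'/r\big)
\end{equation}
divides $y+y'-xx'$ by $r$. It turns $r^{-\alpha}\nu_J$ and $r^{-\alpha}\nu'|_J$ into measures which satisfy the assumptions at the scale $\delta/r$. All powers of $r$ cancel, and we obtain $\int_J\nu(H^{z'})^2d\nu'\le D(\delta/r)\delta^{2\alpha}\|\nu_J\|$. Hence
\[
A|G|\le4\delta^{-\eta^2}D(\delta/r)\,\delta^{2\alpha}\|\nu\| .
\]

\emph{Case 2: $|H|<|G|/2$.} If $|G|\le8\delta^{\alpha-\eta}\|\nu\|$, then $A|G|\le8\delta^{2\alpha-\eta}\|\nu\|$. Suppose not, and put $G'=G\setminus H$. The $z$ with $\nu'(G'_z)<\nu'(G_z)/4$ or $\nu'(G'_z)<\delta^{\alpha-\eta}$ contribute at most $3|G|/8$ to $|G'|$. So there are a set $Z\subset[0,1)^2$ and a number $b\in[\delta^{\alpha-\eta},1]$ with
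\[
b\le\nu'(G'_z)\le\nu'(G_z)\le8b\quad(z\in Z),\qquad|G|\lesssim Lb\,\nu(Z).
\]

Both measures are now discretized. As in F\"assler and Orponen (2014), take a maximal subset $Z_0\subset Z$ with at most $(\rho/\delta)^{3\alpha}$ points in each dyadic square of side $\rho\in[\delta,1]$. By maximality $Z$ is covered by disjoint dyadic squares, each containing at least half the permitted number. A square of side $\rho$ has $\nu$--mass at most $\rho^{3\alpha}$. Therefore $\#Z_0\gtrsim\delta^{-3\alpha}\nu(Z)$. Passing to a subset of comparable size, we make $Z_0$ $\delta$--separated.

Let $\Pi$ be a Poisson process with intensity $\delta^{-\alpha}\nu'$, and put $m_0=b\delta^{-\alpha}\ge\delta^{-\eta}$. With probability at least $1/2$ we have $\#\Pi\le2\delta^{-\alpha}\|\nu'\|$. There are only $O(\delta^{-3})$ pairs of a point $z\in Z_0$ and a dyadic $J$ with $|J|\ge\delta$. By Chernoff's bounds the following inequalities hold for all of them, with probability tending to one:
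\begin{align*}
\#(\Pi\cap G'_z)&\ge m_0/2,\\
\#(\Pi\cap G'_z\cap J)&\lesssim L\,(|J|/\delta)^\alpha,\\
\#(\Pi\cap G'_z\cap J)&\lesssim\delta^{\eta^2}m_0\qquad\mbox{if }|J|=r .
\end{align*}
Fix a realization with all these properties. To $z\in Z_0$ attach the line $y'=xx'-y$ and the discs of radius $\delta$ about the vertical projections of the points of $\Pi\cap G'_z$ onto this line. These discs overlap $O(L)$ times and lie within $2\delta$ of $\Pi$. Thus \eqref{ww} applies with $m\gtrsim m_0/L$ and $\Gamma\lesssim L$, and gives
\[
\delta^{-\alpha}\|\nu'\|\gtrsim L^{-2}\delta^{\eta+3\alpha/2}(b\delta^{-\alpha})^{3/2}\,\delta^{-3\alpha}\nu(Z).
\]
Consequently
\[
A|G|\le|G|^2/\|\nu'\|\lesssim L^4\delta^{2\alpha-\eta}b^{1/2}\nu(Z)\le L^4\delta^{2\alpha-\eta}\|\nu\| .
\]

Together the two cases show that $D(\delta)\lesssim\delta^{-2\eta^2}D(\delta/r)+\delta^{-2\eta}$. The number $d=\limsup_{\delta\to0}\ln D(\delta)/\ln(1/\delta)\le\alpha$ therefore satisfies $d\le\max(2\eta^2+(1-\eta)d,\,2\eta)$. Hence $d\le2\eta$, and $\eta$ was arbitrary. \hfill$\Box$

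\begin{lemma}\label{l4}
If $\nu$ and $\nu'$ are $\delta$--admissible and have total mass at most one, then $|G_\delta|\le C_{\alpha,\eps}\,\delta^{2\alpha-\eps}$.
\end{lemma}

\paragraph{\sc Proof:} Write $G=G_\delta$. We may assume $|G|\ge8\delta$. For dyadic $r\in[\delta,1]$ let $J_r(x)$ be the dyadic interval of length $r$ containing $x$. For $(z,z')\in G$ put
\[
a_r=r^{-\alpha}\nu\big(G^{z'}\cap J_r(x)\big),\qquad b_r=r^{-\alpha}\nu'\big(G_z\cap J_r(x')\big).
\]
These numbers are at most one. The pairs for which one of them is smaller than $\delta^2$ have mass at most $2\sum_r\delta^2/r\le4\delta$, and we discard them. For each remaining pair choose $(r,r')$ which maximizes $a_rb_{r'}$ subject to $rr'\ge\delta$.

There is a set $H\subset G$ with $|H|\gtrsim|G|/\ln^4(1/\delta)$ on which $r$ and $r'$ are constant and $\sigma\le a_r<2\sigma$, $\sigma'\le b_{r'}<2\sigma'$ with fixed $\sigma,\sigma'$. By symmetry we may assume $\sigma'\le\sigma$. The maximality gives $b_\rho<2\sigma$ on $H$ for all $\rho\ge\delta/r$. Hence
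\[
\nu'(H_z\cap J')\le2\sigma|J'|^\alpha\qquad\mbox{for all }z\mbox{ and all dyadic }J'\mbox{ with }|J'|\ge\delta/r .
\]
For a dyadic $J=[\theta,\theta+r)$ apply \eqref{resc} with the roles of $z$ and $z'$ exchanged. It turns $r^{-3\alpha}\nu|_J$ into a $(\delta/r)$--admissible measure and leaves $x'$ unchanged. Lemma \ref{l3}, applied with $\nu'/(2\sigma)$, yields
\[
\int\nu(H^{z'}\cap J)^2d\nu'(z')\lesssim\sigma r^\alpha\delta^{2\alpha-\eps}\,\nu(J).
\]
Since $a_r\ge\sigma$ on $H$, at most $\nu(G^{z'})/(\sigma r^\alpha)$ of the intervals $J$ meet $H^{z'}$. By the Cauchy--Schwarz inequality
\[
|H|^2\le\frac{|G|}{\sigma r^\alpha}\sum_J\int\nu(H^{z'}\cap J)^2d\nu'(z')\lesssim|G|\,\delta^{2\alpha-\eps}.
\]
The lower bound for $|H|$ completes the proof. \hfill$\Box$

\medskip
The last lemma shows that seven observations suffice to produce an admissible measure, up to a factor $O(\delta^{-\eps})$.

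\begin{lemma}\label{l5}
Let $7\le l<n$, $U=\sum_{j\le l}X_j$ and $W=\sum_{j\le l}X_j^2-U^2/n$. For dyadic $a$, $0<w\le a\le1$, any interval $J$ of length $a$, $|\theta|\le2$ and $c\in\bR$,
\[
P\{U\in J,\ |W-\theta U-c|\le w\}\lesssim a^{2\alpha}w^{\alpha-\eps}.
\]
\end{lemma}

\paragraph{\sc Proof:} Conditioning on the $X_j$ with $j>7$ changes only $J$, $c$ and $\theta$. So we may assume $l=7$ and $|\theta|\le4$. We write $\lessapprox$ for inequalities up to a factor $O(w^{-\eps})$. The dyadic intervals of length $a$ are called cells, and $Y_j=(x_j,x_j^2)$. Three estimates are needed.

(i) \emph{If $g$ is a quadratic polynomial in two variables with a fixed positive definite quadratic part, then $P\{|g(X_1,X_2)|\le v\}\lesssim v^\alpha\ln(2+1/v)$, uniformly in the other coefficients.} The disc of radius $\sqrt v$ about the minimum point of $g$ has probability $O(v^\alpha)$. At distances between $\rho$ and $2\rho$ from this point one partial derivative has modulus $\gtrsim\rho$. Where this is the first one, $X_2$ is confined to an interval of length $4\rho$ and, given $X_2$, the variable $X_1$ to two intervals of length $O(v/\rho)$. Thus each annulus contributes $O(v^\alpha)$. Only $O(\ln(2+1/v))$ dyadic annuli with $\rho\ge\sqrt v$ meet the unit square.

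In (ii) and (iii), $B$ is a disc of radius $O(a)$, and the $\mu_j\le\mu$ are measures which give mass at most $h$ to each cell.

(ii) $\mu_1\otimes\cdots\otimes\mu_6\{Y_1+\cdots+Y_6\in B\}\lessapprox a^{2\alpha}h$. Majorize $1_B$ by a function whose Fourier transform is $O(a^2)$ and is supported in the disc of radius $2/a$ about the origin. This bounds the left side by $Ca^2\int\prod_j|\phi_j|$, the integral being taken over that disc, where $\phi_j$ belongs to $\mu_j$. Now use H\"older's inequality, \eqref{zz} with $m=6$, and $\sum_I\mu_j(I)^2\le h$.

(iii) $\mu_1\otimes\cdots\otimes\mu_5\{Y_1+\cdots+Y_5\in B\}\lessapprox a^\alpha h$. Let $(s_1,s_2)$ be the centre of $B$. The event implies $\sum_{j\le4}x_j^2+(s_1-\sum_{j\le4}x_j)^2=s_2+O(a)$, which has probability $\lessapprox a^\alpha$ by (i). Given $x_1,\ldots,x_4$, it confines $x_5$ to $O(1)$ cells.

On the event of the lemma, $Y_1+\cdots+Y_7$ lies in a fixed disc of radius $O(a)$. Let $g=W-\theta U-c$. There is a fixed number $u$ such that
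\[
|\partial g/\partial x_j-2(x_j-u)|\le a\qquad\mbox{whenever }U\in J .
\]
The cells of mass at most $w^3$ have total mass at most $w^2\le a^{2\alpha}w^\alpha$ and can be ignored. The $O(1)$ cells at distance less than $a$ from $u$ form the \emph{near} class. The other cells are grouped into \emph{far} classes with dyadic parameters $(\rho,h)$: their distance from $u$ lies in $[\rho,2\rho)$ and their mass in $(h/2,h]$. Such a class contains $O(\rho^\alpha/h)$ cells. There are $O(\ln^2(2/w))$ classes, so we may prescribe the class of each of the seven variables.

Suppose that two variables, say $X_1$ and $X_2$, are near. Then $Y_3+\cdots+Y_7$ lies in a fixed disc of radius $O(a)$. By (iii) with $h\lesssim a^\alpha$ this has probability $\lessapprox a^{2\alpha}$. Given these five variables, (i) supplies the factor $w^\alpha$.

Suppose that at most one variable is near. Let $X_1$ be a far variable whose class $(\rho,h)$ has the largest $h$, and fix the cell of $X_1$. The other six variables must lie in their classes, with $Y_2+\cdots+Y_7$ in a fixed disc of radius $O(a)$. This has probability $\lessapprox a^{2\alpha}h$. Indeed, if all six are far we use (ii). If one is near we use (iii) for the other five, and the near class has mass $O(a^\alpha)$. Given the six variables, $|\partial g/\partial x_1|\ge\rho$ on the subinterval of the cell where $U\in J$. So $X_1$ is confined to an interval of length at most $2w/\rho$. Summing over the cells of its class, we obtain
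\[
(\rho^\alpha/h)\cdot a^{2\alpha}h\cdot(w/\rho)^\alpha=a^{2\alpha}w^\alpha,
\]
as required. \hfill$\Box$

\paragraph{\sc Proof of theorem \ref{t5}:} We may assume that $\delta$ is dyadic. Form $U,W$ as in lemma \ref{l5} from the first seven observations, and $U',W'$ from the remaining $n-7\ge7$. Then $Q=W+W'-2UU'/n$. The random points
\[
z=\Big(\frac Un,\frac{W-c}{2n}\Big),\qquad z'=\Big(\frac{U'}n,\frac{W'}{2n}\Big)
\]
are independent and satisfy $y+y'-xx'=(Q-c)/(2n)$. Each set in the definition of admissibility corresponds to a union of $O(1)$ events of the type in lemma \ref{l5}. Hence the laws of $z$ and $z'$ become $\delta$--admissible after multiplication by $\delta^\eps/C$, with $C$ independent of $c$. Lemma \ref{l4} gives $P\{|Q-c|\le2n\delta\}\lesssim\delta^{2\alpha-3\eps}$. \hfill$\Box$

\section*{\large References}
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Demeter, C. and O'Regan, W. (2025) Incidence estimates for quasi--product sets and applications, arXiv:2511.15899.

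Falconer, K. (1990) \textit{Fractal Geometry: Mathematical Foundations and Applications}, Wiley, Chichester.

F\"assler, K. and Orponen, T. (2014) On restricted families of projections in $\bR^3$, \textit{Proc. London Math. Soc.} \textbf{109}, 353--381.

Ginibre, J. and Velo, G. (1985) The global Cauchy problem for the non linear Schr\"odinger equation revisited, \textit{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} \textbf{2}, 309--327.

Koh, D., Pham, T. and Shen, C.-Y. (2024) Falconer type functions in three variables, \textit{J. Funct. Anal.} \textbf{286}.

Liao, S.-Y., Pham, T. and Shen, C.-Y. (2026) On $L^2$ estimates for quadratic images of product Frostman measures, arXiv:2601.09582.

Oberlin, D. M. (1988) Multilinear convolutions defined by measures on spheres, \textit{Trans. Amer. Math. Soc.} \textbf{310}, 821--835.

O'Regan, W., Wu, S. and Yi, G. (2026) Two--ends Furstenberg inequality for transversal families and applications to Fourier decay, arXiv:2607.08461.

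Orponen, T., Puliatti, C. and Py\"or\"al\"a, A. (2024) On Fourier transforms of fractal measures on the parabola, arXiv:2401.17867.

Osan, R. (2026) Closed forms all the way up: the sample variance of four observations, arXiv:2610.15174.

Osan, R., Chu, K. T. and Yu, R. (2026) Closed forms and open obstructions: the sample variance of three observations, arXiv:2609.25333.

Ren, K. and Wang, H. (2023) Furstenberg sets estimate in the plane, arXiv:2308.08819.

Royen, T. (2007) On the Laplace transform of some quadratic forms and the exact distribution of the sample variance from a gamma or uniform parent distribution, arXiv:0710.5749.

Royen, T. (2008) The exact distribution of the sample variance from bounded continuous random variables, arXiv:0810.1572.

Stein, E. M. and Weiss, G. (1958) Fractional integrals on $n$--dimensional Euclidean space, \textit{J. Math. Mech.} \textbf{7}, 503--514.

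Wang, H. and Wu, S. (2025) Two--ends Furstenberg estimates in the plane, arXiv:2509.21869.

Zhao, Y. and Zhao, Y. (2026) Sharp $L^6$ Fourier estimates for Frostman measures on planar curves, arXiv:2612.20912.

Zygmund, A. (1959) \textit{Trigonometric Series}, Vol. I, 2nd ed., Cambridge University Press.

\end{document}
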